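# Robust Load-Balancing for Fading Wireless Networks with Flow-Level Dynamics: Least Workload Can Be Worse than Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the assignment of arriving flows to $M\ge2$ access points (APs), each of which serves the flow with the best current channel. Li, Kong and Wang proved that the Join-the-Least-Workload (JLW) Algorithm minimizes the mean total workload in heavy traffic when flow sizes have a fixed bound. We ask what JLW guarantees when the flow-size distribution is arbitrary. For Poisson arrivals and fixed $M$, we study the heavy-traffic limit of the worst ratio, over all finite-variance size distributions, between an algorithm's mean workload and the optimum.

Let $p$ be the smallest probability that a channel is at its peak rate. The worst-case ratio of random routing is $M$. That of JLW is $1$ without fading, at most $M/p$ in general, and at least $(1-p)^5M/(35p)$ for identical ON-OFF channels. For small $p$, JLW can therefore be worse than random routing by a factor of order $1/p$, even with two APs, and this order is exact. A mixture of the two algorithms removes both losses. Suppose the spare capacity is $\epsilon$, a fraction $\gamma$ of the flows follows JLW, and the rest are routed at random. The worst-case ratio is then $1$ whenever $\epsilon\ll\gamma\ll1$. For identical ON-OFF channels with $p<1$, both conditions are necessary.

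## I. Introduction

An AP that schedules its best channel works faster when it has more flows to choose from. This *multi-user diversity* is central to the flow-level performance of wireless networks [2], [3]. Li, Kong and Wang [1] studied load-balancing among $M$ such APs. Using the drift method of [4], they showed that JLW minimizes the mean workload in heavy traffic, whereas Randomized Load-Balancing (RLB) does not. In their simulations with two flow sizes, JLW always beat RLB, and its mean delay appeared insensitive to the size distribution.

Their proof uses a fixed bound on flow sizes to infer that an AP with a large workload has many flows. Data traffic, however, mixes many short flows ("mice") with a few very long ones ("elephants"), so a large workload may be a single flow. This leads to our question: *does JLW keep its advantage over RLB for all flow-size distributions, and if not, is any algorithm optimal uniformly over them?*

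For servers of constant speed, least-workload routing of individual jobs minimizes the workload among rules that ignore the size of the arriving job [5], [6]. Its *delay* under processor sharing has been observed to be sensitive to job sizes [7], but it never has more *workload* than random routing. Recent multiserver bounds [9], [10] hold for all loads and numbers of servers. They concern constant speeds and need a moment beyond the second or a bounded mean residual size. We know of no workload guarantee for fading APs that is optimal uniformly over size distributions.

Mixtures of random and shortest-queue routing are also known. A fixed positive fraction of shortest-queue decisions suffices for heavy-traffic optimality [11]. Banerjee, Budhiraja and Estevez [12] analyzed a fraction proportional to the spare capacity, with exponential service. There the random part saves communication at some cost in performance. Under fading, we find that it improves performance by an unbounded factor.

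Our contributions and the organization of the paper are as follows.

- In Section II, we define the worst-case heavy-traffic ratio of an algorithm, for Poisson arrivals and finite-variance flow sizes.
- In Section III, we show that this ratio is $M$ for RLB. For JLW it is $\Theta(M/p)$ under identical ON-OFF channels with ON probability $p\le1/2$.
- In Section IV, we show that a suitable mixture of RLB and JLW has ratio $1$. For identical ON-OFF channels with $p<1$, we identify all mixtures with this property.
- Sections V–VII and the Appendix contain the proofs.

Two of our devices have precedents. Size distributions with widely separated scales were used in [8] to show that two moments do not determine the $M/G/k$ delay. The test function in Lemma 3 is motivated by the branching representation of processor sharing [13], [14].

*Notation.* A subscript $\Sigma$ denotes a sum over APs. A prime denotes the value in the next slot, and $\Delta V=V'-V$. We write $\mathbb E[V;\mathcal E]=\mathbb E[V\mathbf 1_{\mathcal E}]$. The constant $C$ may change from line to line and, unless stated otherwise, depends only on $M$ and $p$.

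## II. System Model

We use the slotted model of [1], except that arrivals are Poisson and flow sizes need not be bounded.

There are $M\ge2$ APs. Each flow has a channel rate in $\{0,1,\dots,c_{\max}\}$. Rates are independent across flows and slots, with a distribution that may depend on the AP. Let $p>0$ be the minimum over APs of the probability of the rate $c_{\max}$, and let $q=1-p$. In an *ON-OFF network*, $c_{\max}=1$ and all APs have the same $p$. In each slot, each AP picks a flow with the highest rate, breaking ties uniformly. By symmetry, the picked flow is uniform and independent of the highest rate.

A Poisson number of flows, with mean $\lambda$, arrives in each slot, independently over time. They are routed at once and can be served from the next slot. Their sizes $F\ge1$ are i.i.d. A flow brings the workload $S=\lceil F/c_{\max}\rceil$, and we assume $\mathbb E[S^2]<\infty$. Put
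$$w=\mathbb E[S],\qquad \rho=\lambda w=M-\epsilon,\qquad \sigma^2=\lambda\mathbb E[S^2].$$
The work arriving in a slot has mean $\rho$ and variance $\sigma^2$. We take $0<\epsilon\le1/2$, so that $\sigma^2\ge\rho\ge1$.

AP $m$ holds a set $\mathcal N_m$ of $N_m$ flows. Let $R_j$ be the residual size of flow $j$ divided by $c_{\max}$ and rounded up, and let $W_m=\sum_{j\in\mathcal N_m}R_j$. Then
$$W_m'=W_m+\nu_m-\mu_m,$$
where $\nu_m$ is the work routed to AP $m$ and $\mu_m\in\{0,1\}$ is the decrease of $R_j$ for the picked flow. We call the slot *lost* at AP $m$ if $U_m=1-\mu_m$ equals $1$.

Write $\overline W=W_\Sigma/M$ and $D=W_{\max}-W_{\min}$. Let $m^*$ be an AP of least workload, with ties broken uniformly. The state $X$ consists of $m^*$ and all residual sizes. A slot in which some flow has the peak rate is never lost, so
$$\mathbb E[U_m\mid X]\le q^{N_m},\tag{1}$$
with equality in an ON-OFF network.

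We measure an algorithm by its normalized steady-state workload and by its *worst-case heavy-traffic ratio*:
$$\Gamma=\frac{\mathbb E[W_\Sigma]}{\sigma^2/(2\epsilon)},\qquad \Gamma^*=\limsup_{\epsilon\downarrow0}\ \sup_{F}\ \Gamma .$$
The supremum is over all finite-variance size distributions, with $\lambda=(M-\epsilon)/w$.

We will repeatedly use the *zero-drift principle*: if $\Delta V$ is integrable in steady state, then $\mathbb E[\Delta V]=0$. This follows by truncating $V$ and applying dominated convergence.

**Proposition 1.** *Every load-balancing policy that has a steady state satisfies $\Gamma\ge1$.*

*Proof.* We may assume $\mathbb E[W_\Sigma]<\infty$. The arriving work $\nu_\Sigma$ is independent of $(W_\Sigma,U_\Sigma)$. Zero drift of $W_\Sigma$ and $W_\Sigma^2$ therefore gives
$$\mathbb E[U_\Sigma]=\epsilon,\qquad 2\epsilon\,\mathbb E[W_\Sigma]=\sigma^2+2\,\mathbb E[W_\Sigma U_\Sigma]+\operatorname{Var}(U_\Sigma).\tag{2}$$
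The last two terms are nonnegative. ∎

This is the usual resource-pooling bound [1], [4]. Proposition 5 shows that it is asymptotically attained, uniformly in $F$. Hence $\Gamma^*$ is also the worst-case ratio to the optimal policy.

## III. Worst-Case Deficiencies of Existing Policies

In this section, we evaluate the two throughput-optimal algorithms of [1]. Both have a steady state by Lemma 1.

### A. Randomized Load-Balancing

RLB sends each flow to an independent, uniformly chosen AP. Its loss is asymptotically the same for every size distribution.

**Proposition 2.** *Under RLB, $|\Gamma-M|\le C\epsilon^{1/3}\log(1/\epsilon)$ for every $F$. In particular, $\Gamma^*=M$.*

*Proof.* See Section VI-C. ∎

### B. Join-the-Least-Workload

JLW sends all flows arriving in a slot to $m^*$. We begin with its guarantees.

**Proposition 3.** *Under JLW, $\Gamma\to1$ as $\epsilon\downarrow0$ for each fixed finite-variance $F$. Moreover, $\Gamma^*\le M/p$, and $\Gamma^*=1$ if $p=1$.*

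*Proof.* See Section VI-C. ∎

Thus, with Poisson arrivals, the optimality theorem of [1] holds for unbounded flows. Under fading, however, the convergence is far from uniform.

**Proposition 4.** *In an ON-OFF network with $p<1$, JLW satisfies*
$$\Gamma^*\ \ge\ \max\left\{\frac{(1-p)^5}{35}\cdot\frac Mp,\ \ \left(\frac{M}{1+(M-1)p}\right)^{2}\right\}.$$
*This holds even if the supremum is restricted to distributions with two sizes.*

*Proof.* The two bounds are proved in Sections VII-A and VII-B. ∎

For ON-OFF networks, Propositions 2–4 have three consequences.

- JLW has $\Gamma^*=1$ if and only if there is no fading.
- JLW is worse than RLB on some instances whenever $p<1/(1+\sqrt M)$.
- For $p\le1/2$, JLW has $\Gamma^*=\Theta(M/p)$ with absolute constants. Its worst-case heavy-traffic ratio to RLB is therefore $\Theta(1/p)$ for every $M\ge2$.

The cause is the following. An elephant makes its AP look heavily loaded, so JLW stops sending mice there. That AP loses its multi-user diversity and wastes slots. Meanwhile the other APs are overloaded, and they fill up to the elephant's level. Under RLB, the elephant keeps the company of mice and few slots are wasted.

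The same examples show that the mean delay of JLW is not insensitive (Remark 1). In them, the mice carry a load close to $M$. In the simulations of [1], the mice carry a load below $1$.

## IV. Robust Load-Balancing Design

The discussion above suggests that every AP should keep receiving nearly its full share of flows, however large its workload is.

---

**Diluted JLW (DJLW) Algorithm** with parameter $\gamma\in[0,1]$: Each arriving flow independently joins $m^*$ with probability $\gamma$. Otherwise, it joins a uniformly chosen AP.

---

This is the workload version of the mixtures in [11], [12]. It reduces to RLB when $\gamma=0$ and to JLW when $\gamma=1$. It needs the same broadcast as JLW and no knowledge of the size distribution.

**Proposition 5.** *For every finite-variance $F$ and every $\gamma\in[\epsilon,1]$, DJLW satisfies*
$$\Gamma\le1+C\left(\gamma+\sqrt{\epsilon/\gamma}+\epsilon^{1/3}\log(1/\epsilon)\right)^{1/2},$$
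*where $C$ depends only on $M$ and $p$. In particular, $\gamma=\epsilon^{1/3}$ gives $\Gamma\le1+C\epsilon^{1/6}\sqrt{\log(1/\epsilon)}$.*

*Proof.* See Section VI-C. ∎

The range of $\gamma$ in which this bound tends to $1$ cannot be enlarged.

**Proposition 6.** *In an ON-OFF network with $p<1$, DJLW with $\gamma=\gamma(\epsilon)$ has $\Gamma^*=1$ if and only if $\gamma\to0$ and $\gamma/\epsilon\to\infty$ as $\epsilon\downarrow0$.*

*Proof.* Sufficiency follows from Proposition 5. Lemma 6 shows that $\gamma\to0$ is necessary, and the Appendix shows that $\gamma/\epsilon\to\infty$ is necessary. ∎

## V. Stability Analysis

From now on we consider DJLW with any $\gamma\in[0,1]$. Let $r_m=(1-\gamma)/M+\gamma\mathbf 1_{\{m=m^*\}}$. Given $X$, the $\nu_m$ are independent compound Poisson variables with means $\rho r_m$ and variances $\sigma^2r_m$. They are independent of the service in that slot.

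For an integer $x\ge1$, let $W_m^x=\sum_{j\in\mathcal N_m}(R_j-x)^+$. Sums containing $1/N_m$ omit empty APs. Put $h=q/p$. Since $1-q^n\ge npq^{n-1}$,
$$nq^n\le h(1-q^n)\qquad(n\ge1).\tag{3}$$

**Lemma 1.** *The state has a unique stationary distribution. Under it, for every integer $x\ge1$,*
$$\epsilon\,\mathbb E[\overline W]+\gamma\,\mathbb E[D]\le C\sigma^2,\tag{4}$$
$$\mathbb E\sum_m\frac{1-q^{N_m}}{N_m}W_m^x\le\frac\lambda2\,\mathbb E[S^2;S>x],\tag{5}$$
$$\mathbb E\sum_mW_mU_m\le\mathbb E\sum_mW_m^xq^{N_m}+Cx\epsilon\log(1/\epsilon).\tag{6}$$

*Proof.* Let $Q_x=\sum_j\sum_{k=1}^{R_j}(k-x)^+$, summed over all flows. A new flow adds at most $\frac12S^2\mathbf 1_{\{S>x\}}$. Serving flow $j$ at the peak rate removes $(R_j-x)^+$. Hence
$$\mathbb E[\Delta Q_x\mid X]\le\frac\lambda2\mathbb E[S^2;S>x]-\sum_m\frac{1-q^{N_m}}{N_m}W_m^x.\tag{7}$$
Expanding the square gives
$$\begin{aligned}\mathbb E[\Delta\|\mathbf W\|^2\mid X]={}&-2\epsilon\overline W-2\gamma\rho(\overline W-W_{\min})+2\sum_mW_m\mathbb E[U_m\mid X]\\&+\sigma^2+\mathbb E[\|\rho\mathbf r-\boldsymbol\mu\|^2\mid X].\end{aligned}\tag{8}$$
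We have $W_m=W_m^1+N_m$. By (1), (3), (7) and (8), the drift of $\|\mathbf W\|^2+2hQ_1$ is therefore at most
$$-2\epsilon\overline W-2\gamma\rho(\overline W-W_{\min})+C\sigma^2.$$
Sets of bounded workload are finite, and the empty system is reachable from every state. The Foster–Lyapunov criterion and its moment bound [15] give a unique stationary distribution, under which the last display has nonnegative mean. Since $D\le M(\overline W-W_{\min})$, this proves (4).

Zero drift of $Q_x$ gives (5).

For (6), choose $n\le C\log(1/\epsilon)$ such that $kq^k\le\epsilon$ for all $k>n$. By (1) and (2), $\mathbb E\sum_mN_mU_m\le(n+M)\epsilon$. Now use $W_m\le W_m^x+xN_m$. ∎

Every test function below has increments bounded by a constant multiple of $(1+W_\Sigma+\nu_\Sigma)(1+\nu_\Sigma)$. By (4), the zero-drift principle applies to all of them.

## VI. Heavy-Traffic Analysis

By (2), we must bound $\mathbb E[W_\Sigma U_\Sigma]$. The usual argument applies the Cauchy–Schwarz inequality with a second moment of $D$, which a variance assumption does not control. We instead reduce the problem to the *self-loss*
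$$\xi=\frac{2}{\sigma^2}\,\mathbb E\sum_mW_mU_m,$$
and then show that dilution makes $\xi$ uniformly small.

### A. Reduction to the Self-Loss

**Lemma 2.** *If $\gamma\ge\epsilon$, then for every $\eta\in(0,1]$,*
$$\Gamma\le1+\xi+(M-1)\Big(\frac\xi\eta+\eta\Big)+\frac C\eta\sqrt{\frac\epsilon\gamma}.$$

*Proof.* Put $B=M+1+\sigma^2/\sqrt{\epsilon\gamma}$. For ordered pairs $j\ne m$ of APs, define
$$z_{jm}=\eta W_j-W_m-B,\qquad y_{jm}=z_{jm}^+,\qquad V=\sum_{j\ne m}y_{jm}^2 .$$
The increment of $\mathbf W$ is $\boldsymbol\nu-\mathbf 1+\mathbf U$. We bound three parts of the drift of $V$.

*Routing.* The function $V$ is convex and symmetric, so its smallest partial derivative is the one at $m^*$. Thus
$$\langle\nabla V,\rho\mathbf r-\mathbf 1\rangle\le-\frac\epsilon M\sum_m\partial_mV=\frac{2\epsilon(1-\eta)}M\sum_{j\ne m}y_{jm}\le2\epsilon MD.$$

*Lost slots.* We have $\partial_mV=-2\sum_{j:j\ne m}(y_{jm}-\eta y_{mj})$, and $y_{jm}-\eta y_{mj}\ge z_{jm}$. The inequality is clear if $y_{mj}=0$. Otherwise it follows from $-\eta y_{mj}=\eta W_j-\eta^2W_m+\eta B\ge z_{jm}$. Therefore
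$$\langle\nabla V,\mathbf U\rangle\le-2\sum_{j\ne m}z_{jm}U_m.$$

*Remainder.* The second-order remainder of $y_{jm}^2$ is at most $(\Delta z_{jm})^2$, whose conditional mean is at most $C\sigma^2$. If $D\le B-M-1$, we can do better. Then $z_{jm}\le-M-1$, so $y_{jm}=0$ and
$$z_{jm}'\le\eta\nu_j-M\le\eta(\nu_j-\rho r_j).$$
In this case the remainder has conditional mean at most $\eta^2\sigma^2r_j$. Summing over pairs gives $(M-1)\eta^2\sigma^2$.

Zero drift of $V$ now yields
$$2\eta\,\mathbb E\sum_{j\ne m}W_jU_m\le(M-1)\sigma^2(\xi+\eta^2)+C\Big(B\epsilon+\epsilon\,\mathbb E[D]+\sigma^2\Pr\{D>B-M-1\}\Big).$$
By (4) and Markov's inequality, the last bracket is at most $C\sigma^2\sqrt{\epsilon/\gamma}$. Substitute into (2) and use $\operatorname{Var}(U_\Sigma)\le M\epsilon$. ∎

### B. Self-Loss under Dilution

**Lemma 3.** *For every $F$ and every $\gamma\in[0,1]$, $\ \xi\le C\big(\gamma+\epsilon^{1/3}\log(1/\epsilon)\big)$.*

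*Proof.* By (3), (5) and (6), for all $\gamma$ and all integers $x\ge1$,
$$\xi\le h\,\frac{\mathbb E[S^2;S>x]}{\mathbb E[S^2]}+Cx\epsilon\log(1/\epsilon).\tag{9}$$
So $\xi\le C$, and we may assume $\gamma\le1/2$. In every state, each AP receives a load of at least $\rho_0=(1-\gamma)\rho/M$. Note that $0<1/\rho_0-1\le C(\gamma+\epsilon)$.

*Step 1: a family of weights.* Let $f_k=\Pr\{S=k\}$. Set $\varphi_0\equiv1$, and for $k\ge1$ and $\tau\ge0$ let
$$\dot\varphi_k=(1-b)\varphi_{k-1}-\varphi_k,\qquad\varphi_k(0)=1-p/2,\tag{10}$$
where
$$b=1-e^{-g},\qquad g=\frac{\rho_0}w\sum_kf_k(1-\varphi_k).$$
With $g^+$ in place of $g$, this is a locally Lipschitz equation in $\ell^\infty$. Induction on $k$ shows that its solution satisfies $0\le\varphi_k\le\varphi_{k-1}\le1$. The solution is therefore global and has $g\ge0$. Put $I(\tau)=\int_0^\tau b$.

*Step 2: $I$ becomes large.* Let $\pi_k=\Pr\{S\ge k\}/w$ and $\Pi_k=\sum_{l\ge k}\pi_l$ for $k\ge1$. Then
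$$\sum_k\pi_k=1,\qquad\sum_k\Pi_k=\frac{\mathbb E[S(S+1)]}{2w}\le\sigma^2.$$
Let $\Phi=\sum_k\pi_k\varphi_k$. Since $\pi_{k+1}=\pi_k-f_k/w$, we have $\sum_k\pi_k\varphi_{k-1}=\Phi+g/\rho_0$. Using $ge^{-g}\le b$,
$$\dot\Phi=-b\Phi+ge^{-g}/\rho_0\le b\,(1/\rho_0-\Phi).$$
It follows that
$$1/\rho_0-\Phi(\tau)\ge(p/2)\,e^{-I(\tau)}.\tag{11}$$

Next, $\sum_k\Pi_k(\varphi_{k-1}-\varphi_k)=1-\Phi$. Hence $\sum_k\Pi_k\dot\varphi_k\ge1-\Phi-\sigma^2b$, and
$$\int_0^\tau(1-\Phi)\le\sigma^2\big(1+I(\tau)\big).$$
Average (11) over $[0,\tau_0]$, where $\tau_0=\sigma^2\epsilon^{-1/3}$. Since $I$ is nondecreasing,
$$(p/2)\,e^{-I(\tau_0)}\le C(\gamma+\epsilon)+\epsilon^{1/3}\big(1+I(\tau_0)\big).$$
Whether or not $I(\tau_0)$ exceeds $\log(1/\epsilon)$, we conclude that
$$e^{-I(\tau_0)}\le C\big(\gamma+\epsilon^{1/3}\log(1/\epsilon)\big).\tag{12}$$

*Step 3: the drift.* Let $x=\lceil\sigma^2\epsilon^{-2/3}\rceil$. For $i\in\mathcal N_m$, put $P_i(\tau)=\prod_{j\in\mathcal N_m\setminus\{i\}}\varphi_{R_j}(\tau)$. For each fixed $\tau$, consider the test function
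$$T_\tau=\sum_m\sum_{i\in\mathcal N_m}(R_i-x)^+P_i(\tau).$$
The arrivals at AP $m$ multiply $P_i$ by a factor that is conditionally independent of the service and has mean at most $e^{-g}=1-b$. If flow $j\ne i$ is picked, its factor becomes at most $\varphi_{R_j-1}$. By (10),
$$\mathbb E[P_i'\mid X]\le\frac{1-b}{N_m}\Big(P_i+\sum_{j\ne i}\varphi_{R_j-1}\prod_{l\ne i,j}\varphi_{R_l}\Big)=P_i+\frac{\dot P_i-bP_i}{N_m}.$$
The weight $(R_i-x)^+$ cannot increase. The terms created by new flows have total mean at most $\lambda\mathbb E[(S-x)^+]\le\sigma^2/x$.

Define
$$u(\tau)=\mathbb E\sum_m\frac1{N_m}\sum_{i\in\mathcal N_m}(R_i-x)^+P_i(\tau).$$
Since $|\dot P_i|\le N_m$, we may differentiate under the expectation. Zero drift of $T_\tau$ gives $\dot u\ge bu-\sigma^2/x$. Also $u\le\sigma^2/(2p)$, by (5). Integrating,
$$u(0)\le e^{-I(\tau_0)}\frac{\sigma^2}{2p}+\frac{\tau_0\sigma^2}x\le C\sigma^2\big(\gamma+\epsilon^{1/3}\log(1/\epsilon)\big),$$
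where the last step uses (12).

Finally, $q<1-p/2$ implies $q^n\le C(1-p/2)^{n-1}/n$ for all $n\ge1$. Thus $\mathbb E\sum_mW_m^xq^{N_m}\le Cu(0)$, and (6) completes the proof. ∎

### C. Upper Bound Analysis

*Proof of Proposition 2.* For $\gamma=0$ we have $\mathbb E[\mu_m]=\rho/M$. Zero drift in (8) gives
$$\Gamma=M\Big(1+\xi+\sigma^{-2}\sum_m\operatorname{Var}(\mu_m)\Big).$$
The sum of variances is at most $\mathbb E[U_\Sigma]=\epsilon$. Apply Lemma 3. ∎

*Proof of Proposition 3.* Take $\gamma=1$. For fixed $F$, let $\epsilon\downarrow0$ and then $x\to\infty$ in (9). This shows that $\xi\to0$. Lemma 2 with arbitrarily small $\eta$ then gives $\Gamma\to1$.

With $x=1$, (9) gives $\xi\le h+C\epsilon\log(1/\epsilon)$ for every $F$. Lemma 2 with $\eta=1$ yields $\Gamma^*\le M(1+h)=M/p$. If $p=1$, then $h=0$, and letting $\eta\downarrow0$ gives $\Gamma^*=1$. ∎

*Proof of Proposition 5.* Let $d=\gamma+\sqrt{\epsilon/\gamma}+\epsilon^{1/3}\log(1/\epsilon)$, which is bounded. Apply Lemmas 2 and 3 with $\eta=\min\{1,\sqrt d\}$. ∎

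## VII. Lower Bound Analysis

In this section, the network is ON-OFF with $p<1$. Flows are mice of size $1$ or elephants of size $s$. For a parameter $K>0$, elephants arrive at rate $\lambda_e=K\epsilon/s$ and mice at rate $M-(K+1)\epsilon$. Then $\rho=M-\epsilon$ and $\sigma^2=K\epsilon s+O(1)$. We always let $s\to\infty$ first and $\epsilon\downarrow0$ afterwards.

### A. Frequent Elephants

Consider JLW with $K=12q^{-4}$. We will show that about a quarter or more of the elephants' work is done at APs that hold no mice. Since only $\epsilon$ slots are lost per unit time, the elephants must then provide their own diversity, which takes on the order of $1/p$ of them.

Let AP $m$ hold $Y_m$ mice and $n_m$ elephants, and let $H_m=W_m-Y_m$ be its elephant workload. Let $e_m$ indicate that it delivers a packet of an elephant. Then
$$\mathbb E[e_m\mid X]=(1-q^{N_m})\frac{n_m}{N_m},\qquad\mathbb E[e_\Sigma]=K\epsilon.$$
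Put $\zeta=\sqrt\epsilon$, assumed small, and $v=\mathbb E[\overline W]/s$. In this subsection, $o(\cdot)$ and $O(\cdot)$ refer to $s\to\infty$ with $\epsilon$ fixed. By (4),
$$v=O(1),\qquad\Gamma=\frac{2Mv}K+o(1),\qquad\Pr\{D>\zeta s\}\le\frac{\mathbb E[D]+\sigma^2}{\zeta s}\le C\zeta+o(1).\tag{13}$$

**Lemma 4.** *We have $\ \mathbb E\sum_mn_me_m\le K\epsilon\,(2v+1+\lambda_e)$.*

*Proof.* Use the test function $\sum_m\sum_{i,j}\min\{R_i,R_j\}$. The inner sum is over ordered pairs of elephants at AP $m$, including $i=j$.

If $A$ elephants arrive, the function increases by at most $2AH_{m^*}+A^2s$. Since $H_{m^*}\le\overline W$, the mean increase is at most $\lambda_es(2v+1+\lambda_e)$.

Serving elephant $i$ decreases the function by $1+2\,\#\{j\ne i:R_j\ge R_i\}$. The average of this over the $n_m$ elephants is at least $n_m$. The claim follows from zero drift. ∎

By Lemma 4 and the Cauchy–Schwarz inequality, every event $\mathcal E\subseteq\{N_m\ge1\}$ determined by $X$ satisfies
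$$\mathbb E[e_m;\mathcal E]\le O(1)\cdot\mathbb E[1/N_m;\mathcal E]^{1/2}.\tag{14}$$

**Lemma 5.** *Let $J_0=\sum_m\mathbb E[e_m;Y_m=0]$. Then $J_0\ge(K/3-1-C\zeta)\epsilon-o(1)$.*

*Proof.* Call AP $m$ *cut off* if $H_m>W_{\min}+2\zeta s$, and let $J=\sum_m\mathbb E[e_m;m\text{ cut off}]$. We bound $J$ in two ways and then compare it with $J_0$.

Define the smoothed minimum
$$\ell=-\sqrt s\,\log\Big(\frac1M\sum_me^{-W_m/\sqrt s}\Big)\in\big[W_{\min},\,W_{\min}+\sqrt s\log M\big].$$
Its gradient is a probability vector whose entry at $m^*$ is at least $1/M$. Its Hessian is $O(s^{-1/2})$.

Let $\chi$ equal $1$ on $[-2\zeta,2\zeta]$, vanish outside $[-3\zeta,3\zeta]$, and be linear in between. Put
$$Z_m=\frac{\ell-H_m}s,\qquad\chi_m=\chi(Z_m),\qquad\alpha=\frac1M\sum_m\mathbb E[\chi_m]\in[0,1].$$
We split each slot into two stages. The first consists of the service and the arrivals of mice. The second consists of the arrivals of elephants.

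*Step 1: $J$ is large if $\alpha$ is small.* Use the test function $s\int_{-\infty}^{Z_m}\chi$, which takes values in $[0,6\zeta s]$. The second stage changes it by at most $6\zeta s\lambda_e=6K\zeta\epsilon$ in mean.

In the first stage, $sZ_m$ changes by $\Delta\ell+e_m$, which has a bounded second moment. The properties of $\ell$ give, for this stage,
$$\mathbb E[\Delta\ell\mid X]\ge-\frac{(K+1)\epsilon}M-O(s^{-1/2}).$$
Taylor's formula and zero drift, summed over $m$, now yield
$$\mathbb E\sum_m\chi_me_m\le(K+1)\epsilon\alpha+C\zeta\epsilon+o(1).$$

If $Z_m>2\zeta$ and $s$ is large, then $Y_m\ge\zeta s$. By (14), such states account for only $o(1)$ of the elephants' service. If $Z_m<-2\zeta$, then AP $m$ is cut off. Since $\mathbb E[e_\Sigma]=K\epsilon$,
$$J\ge(K-K\alpha-1-C\zeta)\epsilon-o(1).\tag{15}$$

*Step 2: arriving flows see $\alpha$.* Use the test function $\sum_m(W_m-\overline W)\chi_m$. Its increment is
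$$\sum_m\chi_m\,\Delta(W_m-\overline W)+\sum_m(W_m'-\overline W')\,\Delta\chi_m.$$
The mean of the first sum is within $\epsilon$ of $\rho(\mathbb E[\chi_{m^*}]-\alpha)$. For the second sum, we have
$$|W_m'-\overline W'|\le D+\nu_\Sigma+1,\qquad|\Delta\chi_m|\le\frac{2(\nu_\Sigma+1)}{\zeta s}.$$
Its mean is therefore at most $C(\mathbb E[D]+\sigma^2)/(\zeta s)$ in absolute value. By (13) and zero drift,
$$\mathbb E[\chi_{m^*}]\ge\alpha-C\zeta-o(1).\tag{16}$$

*Step 3: $J$ is large if $\alpha$ is large.* Use $\sum_mG_m$, where $G_m=(H_m-\overline W-2\zeta s)^+$. An AP with $G_m>0$ is cut off. By convexity, and because mice arrive at a rate below $M$, the mean change in the first stage is at least
$$-\sum_m\mathbb E[e_m+U_\Sigma/M;\,G_m>0]\ge-J-\epsilon.$$

Now consider the second stage. On $\{D>\zeta s\}$, each arriving elephant lowers $\sum_mG_m$ by at most $s$. The mean decrease on this event is at most $K\epsilon\Pr\{D>\zeta s\}$.

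On $\{D\le\zeta s\}$, all $G_m$ are zero after the first stage when $s$ is large, so none can decrease. If also $\chi_{m^*}>0$, then $H_{m^*}\ge\overline W-4\zeta s$. An elephant arrival then raises $G_{m^*}$ by at least $(1/2-6\zeta)s-O(1)$ in mean, because $1-1/M\ge1/2$.

By zero drift, (13) and (16),
$$J\ge(K\alpha/2-1-C\zeta)\epsilon-o(1).\tag{17}$$
One third of (15) plus two thirds of (17) gives $J\ge(K/3-1-C\zeta)\epsilon-o(1)$.

*Step 4: cut-off APs have no mice.* Use $\omega_m\log(1+Y_m)$, where
$$\omega_m=\min\Big\{1,\frac{(H_m-W_{\min})^+}{2\zeta s}\Big\}.$$
If $\omega_m>0$, then AP $m$ receives no flows. If also $Y_m\ge1$, a mouse leaves with probability at least $pY_m/N_m$, and $\log(1+Y_m)$ then falls by at least $1/(2Y_m)$.

The other part of the increment is $\Delta\omega_m\log(1+Y_m')$, where $|\Delta\omega_m|\le(\nu_\Sigma+1)/(\zeta s)$. We have $\mathbb E[(\nu_\Sigma+1)^2]=O(s)$ and $\mathbb E[\log^2(1+Y_m')]\le C\,\mathbb E[\sqrt{Y_m}]=O(\sqrt s)$. By the Cauchy–Schwarz inequality, this part has mean $O(s^{-1/4})$.

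Zero drift gives $\mathbb E[1/N_m;\ m\text{ cut off},\ Y_m\ge1]=o(1)$. By (14), $J_0\ge J-o(1)$. ∎

*Proof of the first bound in Proposition 4.* Let $\theta=\log(1/q)$. When $Y_m=0$ and $n_m\ge1$,
$$\mathbb E[U_m\mid X]=\frac{\mathbb E[e_m\mid X]}{e^{\theta n_m}-1}.$$
Let $\bar n=J_0^{-1}\sum_m\mathbb E[n_me_m;Y_m=0]$. The function $n\mapsto1/(e^{\theta n}-1)$ is convex, so (2) and Jensen's inequality give $\epsilon\ge J_0/(e^{\theta\bar n}-1)$. Bounding $\bar n$ by Lemma 4, we obtain
$$2v+1+\lambda_e\ge\frac{J_0}{K\epsilon}\cdot\frac{\log(1+J_0/\epsilon)}\theta.$$

Now apply Lemma 5, and note that $K/3-1\ge K/4$ and $\log(K/3)=\log4+4\theta$. As $s\to\infty$ and then $\epsilon\downarrow0$, we get $\liminf2v\ge(\log4)/(4\theta)$. By (13) and $\theta\le p/q$,
$$\Gamma^*\ge\frac{Mq^4\log4}{48\,\theta}\ge\frac{q^5M}{35p}.\qquad∎$$

### B. Rare Elephants

The next lemma gives the second bound in Proposition 4. It also shows that $\gamma\to0$ is necessary in Proposition 6.

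**Lemma 6.** *Take $K=\epsilon$, and let $\epsilon\downarrow0$ along a sequence on which $\gamma\ge\gamma_0>0$. Then*
$$\liminf_{\epsilon\downarrow0}\ \liminf_{s\to\infty}\ \Gamma\ge a^2,$$
*where $a=1+\gamma_0q^k/16$ and $k=\lceil2/\gamma_0\rceil$. Under JLW, the same holds with $a=M/(1+(M-1)p)$.*

*Proof.* In this proof, $o(\cdot)$ refers to the iterated limit, and for random quantities it is meant in probability.

Let $t_2=\lfloor Ms/\epsilon\rfloor$. Call a slot *isolated* if it starts with $W_\Sigma\le\sqrt\epsilon\,s$, exactly one elephant arrives in it, and none arrives in the next $t_2$ slots. By (4) and $\lambda_et_2\le M\epsilon$, this has probability $\lambda_e(1-o(1))$.

Condition on slot $0$ being isolated. This does not affect the channels or the arrivals of mice from slot $0$ onward. Let $L[t]$ be the number of slots lost at all APs during slots $0,\dots,t-1$. By Kolmogorov's inequality for the arrivals of mice, uniformly in $1\le t\le t_2$,
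$$W_\Sigma[t]=s-\epsilon t+L[t]+o(s).\tag{18}$$
We claim that, for a deterministic $t_1\le Ms$,
$$L[t_1]\ge(a-1)s-o(s).\tag{19}$$
Let $m$ be the AP of the new elephant, and let $t^*\ge1$ be the first slot at which $W_m=W_{\min}$.

*JLW.* Take $t_1=\lfloor(M-1)s/(1+(M-1)p)\rfloor$. In slots $1,\dots,t^*-1$, AP $m$ is nonempty and receives no flows. Its other flows have total work $o(s)$. While any of them remains, one of them is served with probability at least $p/2$ per slot.

Hence the elephant is alone in all but $o(s)$ of these slots. Up to $t=\min\{t^*,t_1\}$, AP $m$ therefore completes $pt+o(s)$ units of work and loses $qt+o(s)$ slots. If $t^*\ge t_1$, then (19) follows from $qt_1=(a-1)s+O(1)$. Otherwise,
$$W_\Sigma[t^*]\ge M(s-pt_1)-o(s)=as-o(s),$$
and (19) follows from (18).

*General $\gamma$.* Take $t_1=\lfloor s/4\rfloor$. If $t^*\le t_1$, then $W_\Sigma[t^*]\ge M(s-t_1)\ge3s/2$, which gives (19).

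Otherwise, AP $m$ receives mice at a rate of at most $1-\gamma_0$ until $t_1$. So at least $\gamma_0t_1-o(s)$ of its slots are either lost or spent on the new elephant. In each slot, the probability of serving that elephant is at most $1/k+q^{-k}\mathbb E[U_m\mid X]$, as one sees by separating the cases $N_m>k$ and $N_m\le k$. The martingale law of large numbers gives
$$\gamma_0t_1\le t_1/k+(1+q^{-k})L[t_1]+o(s).$$
Since $1/k\le\gamma_0/2$, this proves (19).

In both cases, (18) and (19) show that $W_\Sigma[t]\ge as-\epsilon t-o(s)$ throughout $[t_1,t_2]$. The corresponding intervals of distinct isolated slots are disjoint. By stationarity,
$$\mathbb E[W_\Sigma]\ge\lambda_e\,(a^2-o(1))\,\frac{s^2}{2\epsilon}=(a^2-o(1))\,\frac{\sigma^2}{2\epsilon}.\qquad∎$$

**Remark 1.** During these intervals, all but $s+o(s)$ of the workload consists of mice. The same computation gives $\mathbb E[N_\Sigma]\ge((a-1)^2-o(1))\sigma^2/(2\epsilon)$. By Little's law, the mean delay of JLW grows at least linearly in $s$ at each small fixed $\epsilon$. For the distribution on $\{1,2\}$ with the same mean, (4) bounds the mean delay by $C/\epsilon$. So the mean delay of JLW is not determined by the load and the mean flow size.

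## VIII. Conclusions

We studied load-balancing over fading channels in the worst case over flow-size distributions, for Poisson arrivals and a fixed number of APs. JLW is heavy-traffic optimal for each finite-variance distribution. Yet in ON-OFF networks with $p\le1/2$, its worst-case ratio is $\Theta(M/p)$, compared with $M$ for random routing. Applying JLW to a fraction $\gamma$ of the flows, with $\epsilon\ll\gamma\ll1$, is optimal uniformly over all finite-variance distributions. We have not determined the exact constant in $\Theta(M/p)$, and we do not claim that the rate in Proposition 5 is sharp.

## Appendix: Necessity of $\gamma/\epsilon\to\infty$

Suppose that $\gamma=O(\epsilon)$ along a sequence $\epsilon\downarrow0$. This is the regime that [12] treats for exponential servers. Take flows of size $1$, so that $\sigma^2\le M$, and let $T=\lceil\epsilon^{-2}\rceil$.

The randomly routed flows form independent Poisson streams to the APs, each of rate $1-O(\epsilon)$. The number of remaining flows in $T$ slots is an independent Poisson variable with mean $O(1/\epsilon)$.

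An AP completes at most $T$ units of work in $T$ slots. The central limit theorem therefore shows that, in steady state, $\Pr\{W_2\ge2/\epsilon\}$ is bounded away from zero. By (4), there are constants $A,c>0$ such that
$$\Pr\{W_2\ge2/\epsilon,\ W_1\le A/\epsilon\}\ge c.$$

Start from such a state. By Donsker's theorem, the following two events hold together with probability at least some constant $c'>0$:

- For every $t\le T$, the random stream to AP 2 brings at least $t-1/\epsilon$ flows in the first $t$ slots.
- The random stream to AP 1 and all flows routed by workload together number at most $T-(A+1)/\epsilon$ in the $T$ slots.

On these events, AP 1 loses at least $1/\epsilon$ slots while $W_2\ge1/\epsilon$. Thus $T\,\mathbb E[W_2U_1]\ge cc'\epsilon^{-2}$. By (2), $\Gamma$ stays bounded away from $1$. ∎
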